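# A Short Proof of the Optimality Theorem for Eventually Discounting Recursive Decision Processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the optimality theorem of Yeh (2024) for regular recursive decision processes with bounded values. Each of its three eventual discounting assumptions yields, in a few lines, an explicit weight under which all policy operators and the Bellman operator contract in one step. The optimality results and the convergence of value function iteration then follow from Banach's theorem and the maximum theorem with measurable selection. When the policy set is finite or maximizers are unique by strict quasi-concavity, one chain of inequalities handles both Howard and optimistic policy iteration.

*Keywords:* Dynamic programming, Eventual discounting, Weighted supremum norm, Policy iteration

## 1. INTRODUCTION

In the models of Uzawa (1968) and Becker and Mulligan (1997), patience depends on what the agent chooses. When discount factors also respond to shocks, they may exceed one, and the Bellman operator need not contract in the supremum norm. Theorem 2.1 of Yeh (2024) recovers the standard theory for regular processes with bounded values under any of three "eventual discounting" assumptions. The first concerns finitely many policies, the second the supremum of the policies' discount operators, and the third a single dominating linear operator.

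This paper derives that theorem from one inequality. Let $L_\sigma$ be the discount operator of policy $\sigma$. Under each assumption we write down a bounded function $w\geq \mathbb 1$ such that

$$L_\sigma w\leq w-\mathbb 1\qquad\text{for every policy }\sigma .$$

Under the second and third assumptions, $w$ is a series and the inequality is a shift of its index. Under the first, $w$ is the pointwise maximum of finitely many such series. Neither construction uses a fixed point theorem or a result from dynamic programming. Once $w$ is available, every operator is an ordinary contraction and the three assumptions share one proof.

The original proof treats the assumptions separately, across its Lemmas 2.1, 2.2 and A.1–A.12 and Proposition A.1. It imports a Gelfand formula for cones, the fixed point theorem for maps with a contracting iterate, a result of Bloise et al. (2024), and the finite theory of Sargent and Stachurski (2024). We use none of these.

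The closest recent treatment is Peng, Stachurski and Yeh (2026). They develop the cone spectral radius (their Lemma 3.5), deduce that an iterate of each operator contracts (Lemma 2.4), and use outer integrals to take suprema of kernels. A weight comes from a further result (Lemma 3.6), and finite linear models are treated separately (Section 5.1). Their theorem on optimistic iteration assumes greedy policies on the whole value space. Yeh's theorem asserts a weighted contraction, so a proof along these lines must produce the weight in any case. Constructing it first removes the spectral calculus, the contracting iterates and the outer integrals, and covers finite policy sets as well. Their framework also allows discount operators that are not subadditive, which we do not treat.

Two phrases in Yeh's statement need interpretation, one about continuous optimal policies and one about convergence when optimal policies are tied. Section 2.5 makes them precise and shows that their strongest readings are false.

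*Related literature.* The ingredients are classical, and our contribution is the shorter route through them. Rescaling by a maximal expected lifetime goes back to Hoffman and Veinott (see Veinott, 1969). It is developed by van Hee and Wessels (1978), Tseng (1990), Bertsekas and Tsitsiklis (1996) and Feinberg and Huang (2018). The series weight appears in Bloise et al. (2024) and Yeh (2024). Lemma A.16 of the latter obtains our contraction modulus for Markov decision processes, but as a consequence of the main theorem. Our argument for finitely many policies is a single improvement step in the sense of Howard (1960).

Eventual discounting with exogenous discount factors is studied by Stachurski and Zhang (2021) and Toda (2021). The passage from monotone contractions to optimality is due to Denardo (1967). Comparing policy iteration with value iteration is the method of Puterman and Shin (1978); see also Bertsekas (2022, Chapter 2) and Peng, Stachurski and Yang (2026, Proposition 2.3).

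Section 2 states the model and the theorem, and Section 3 specializes them to Markov decision processes. Appendix A contains all proofs.

## 2. RECURSIVE DECISION PROCESS WITH A COMMON WEIGHT

**2.1. Preliminary.** Let $\mathsf X$ and $\mathsf A$ be nonempty Borel subsets of complete separable metric spaces. We write $mb\mathsf X$ for the bounded Borel functions on $\mathsf X$ and $cb\mathsf X$ for the bounded continuous ones. Both are ordered pointwise and are complete in the supremum norm $\|\cdot\|$. The constant function one is $\mathbb 1$. For $w\in mb\mathsf X$ with $w\ge\mathbb 1$, put $\|v\|_w:=\sup_x|v(x)|/w(x)$. The two norms are equivalent:

$$\|v\|_w\le\|v\|\le\|w\|\,\|v\|_w. \tag{1}$$

A self-map is *eventually contracting* if one of its iterates is a contraction for $\|\cdot\|$.

**2.2. Recursive Decision Process.** Let $\Gamma$ be a correspondence from states $\mathsf X$ to actions $\mathsf A$, with graph $\mathsf G$. A *policy* is a Borel map $\sigma:\mathsf X\to\mathsf A$ with $\sigma(x)\in\Gamma(x)$ for all $x$. The set of policies is $\Sigma$. Changing a policy to another feasible action at one state gives a policy again.

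A *recursive decision process* (RDP) is a tuple $\mathcal R=(\mathsf X,\mathsf A,\Gamma,B)$ whose *aggregator* $B:\mathsf G\times mb\mathsf X\to\mathbb R$ is nondecreasing in its last argument. We call it *regular* under the following condition.

**Condition 2.1.**

- (a) $\Gamma$ is continuous, with nonempty compact values.
- (b) $B(\cdot,\cdot,v)$ is bounded and Borel on $\mathsf G$ for $v\in mb\mathsf X$, and continuous for $v\in cb\mathsf X$.

The *policy operators* and the *Bellman operator* are

$$T_\sigma v(x):=B(x,\sigma(x),v),\qquad Tv(x):=\sup_{a\in\Gamma(x)}B(x,a,v)=\sup_{\sigma\in\Sigma}T_\sigma v(x).$$

A policy $\sigma$ is *$v$-greedy* if $T_\sigma v=Tv$. The next condition serves only to make maximizers unique.

**Condition 2.2.** For all $x\in\mathsf X$ and $v\in cb\mathsf X$, the set $\Gamma(x)$ is convex and $B(x,\cdot,v)$ is strictly quasi-concave on it.

**Lemma 2.1.** *Let $\mathcal R$ be regular.*

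- (a) *Each $T_\sigma$ maps $mb\mathsf X$ into itself, and maps $cb\mathsf X$ into itself if $\sigma$ is continuous.*
- (b) *If $v\in cb\mathsf X$, then $Tv\in cb\mathsf X$ and a $v$-greedy policy exists.*
- (c) *If $\Sigma$ is finite or Condition 2.2 holds, every such greedy policy is continuous.*

**2.3. Eventual Discounting.** Let $k$ be a kernel from $\mathsf G$ to $\mathsf X$. That is, each $k(x,a,\cdot)$ is a Borel measure, and $k(\cdot,\cdot,E)$ is Borel for each Borel set $E$. Put

$$L_\sigma h(x):=\int h(x')\,k(x,\sigma(x),dx'),\qquad \hat Lh(x):=\sup_{\sigma\in\Sigma}L_\sigma h(x)=\sup_{a\in\Gamma(x)}\int h(x')\,k(x,a,dx').$$

Throughout, we assume that each $L_\sigma$ maps $mb\mathsf X$ into itself and that

$$|B(x,a,v)-B(x,a,u)|\le\int|v(x')-u(x')|\,k(x,a,dx')\qquad((x,a)\in\mathsf G,\ u,v\in mb\mathsf X). \tag{2}$$

For $F=L_\sigma$ or $F=\hat L$, write $\rho(F):=\limsup_n\|F^n\mathbb 1\|^{1/n}$. By the root test, $\rho(F)<1$ makes $\sum_nF^n\mathbb 1$ converge uniformly. The proof of Theorem 2.1 uses nothing else about $\rho$.

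**Assumption 2.1.** $\Sigma$ is finite and $\rho(L_\sigma)<1$ for every $\sigma\in\Sigma$.

**Assumption 2.2.** The map $(x,a)\mapsto\int h(x')k(x,a,dx')$ is bounded and continuous for every $h\in cb\mathsf X$, and $\rho(\hat L)<1$.

**Assumption 2.3.** The kernel does not depend on the action, so that $\hat L$ and all $L_\sigma$ equal one linear operator $L$, and $\rho(L)<1$.

In Assumption 2.2 the iterates $\hat L^n\mathbb 1$ are well defined, since $\hat L$ maps $cb\mathsf X$ into itself by Theorem A.2. We call $\mathcal R$ *eventually discounting* if at least one of the three assumptions holds.

Each assumption, together with (2), follows from the one with the same number in Yeh (2024). The spectral radius there is $\lim_n\|F^n\|^{1/n}$, which is at least our $\rho(F)$. The first two assumptions there impose (2) without absolute values, which implies (2) on exchanging $u$ and $v$. For the third, take $k(x,a,\cdot)$ to be Yeh's kernel $\ell(x,\cdot)$.

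Let $w_\sigma:=\sum_{n\ge0}L_\sigma^n\mathbb 1$, and define the *common weight* by

$$w:=\max_{\sigma\in\Sigma}w_\sigma\quad\text{under Assumption 2.1},\qquad w:=\sum_{n\ge0}\hat L^n\mathbb 1\quad\text{under Assumption 2.2 or 2.3}. \tag{3}$$

If both formulas apply, everything below holds for either.

**Lemma 2.2.** *If $\mathcal R$ is regular and eventually discounting, then $w\in mb\mathsf X$, $w\ge\mathbb 1$, and*

$$L_\sigma w\le w-\mathbb 1\le\lambda w\quad\text{for all }\sigma\in\Sigma,\qquad\text{where }\lambda:=1-1/\|w\|<1. \tag{4}$$

**Example 2.1** (Maximum versus minimum). Lemma A.5 of Yeh (2024) combines the weights of individual policies by taking their minimum. This can fail. Let $\mathsf X=\{1,2\}$, $\Gamma(1)=\{1/2,2\}$, $\Gamma(2)=\{1/2\}$ and $B(x,a,v)=a\,v(2)$, with $L_\sigma=T_\sigma$. Both policies have $\rho(L_\sigma)=1/2$. Their eigenvectors are $(1,1)$ and $(4,1)$, and their weights $w_\sigma$ are $(2,2)$ and $(5,2)$. Either minimum is constant, and $T$ does not contract for a constant weight, because $\|T\mathbb 1-T0\|=2$. The maximum $w=(5,2)$ satisfies (4) with $\lambda=4/5$. $\square$

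**2.4. Dynamic Programming.** Let $v_\sigma$ be the unique fixed point of $T_\sigma$ in $mb\mathsf X$, which Theorem 2.1(a) supplies, and let $v^*(x):=\sup_\sigma v_\sigma(x)$. A policy is *optimal* if $v_\sigma=v^*$. *Value function iteration* (VFI) is the sequence $T^nv$, for any $v\in cb\mathsf X$.

We write both policy iteration algorithms as one recursion. Fix $m\in\mathbb N\cup\{\infty\}$ and put $T_\sigma^\infty v:=v_\sigma$. Starting from a continuous policy $\sigma_0$, let

$$v_0:=v_{\sigma_0},\qquad\sigma_{n+1}\text{ be any }v_n\text{-greedy policy},\qquad v_{n+1}:=T_{\sigma_{n+1}}^mv_n. \tag{5}$$

This is *Howard policy iteration* (HPI) for $m=\infty$ and *optimistic policy iteration* (OPI) for finite $m$.

**2.5. Optimality.** Let $w$ and $\lambda$ be as in (3) and (4).

**Theorem 2.1.** *Let $\mathcal R$ be regular and satisfy (2), together with Assumption 2.1, 2.2 or 2.3. Then*

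- (a) *every $T_\sigma$ is a contraction of modulus $\lambda$ on $(mb\mathsf X,\|\cdot\|_w)$ and is eventually contracting on $mb\mathsf X$,*
- (b) *$T$ is a contraction of modulus $\lambda$ on $(cb\mathsf X,\|\cdot\|_w)$,*
- (c) *$v^*$ belongs to $cb\mathsf X$ and is the only solution of the Bellman equation $Tv=v$ there,*
- (d) *VFI converges uniformly to $v^*$,*
- (e) *a policy is optimal if and only if it is $v^*$-greedy (Bellman's principle), and*
- (f) *an optimal policy exists.*

*Suppose also that $\Sigma$ is finite or that Condition 2.2 holds. Then all optimal policies are continuous, and for both HPI and OPI,*

- ($\alpha$) *the recursion (5) is well defined, all $\sigma_n$ and $v_n$ are continuous, and $\|v^*-v_n\|_w\le\lambda^n\|v^*-v_0\|_w$,*
- ($\beta$) *if $\Sigma$ is finite, $\sigma_n$ is optimal for all large $n$, and*
- ($\gamma$) *under Condition 2.2, there is exactly one optimal policy $\sigma^*$, and $\sigma_n\to\sigma^*$ uniformly on compact sets.*

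Parts (a)–(e) contain parts (a)–(e) of Theorem 2.1 in Yeh (2024), whose part (g) repeats (e). Its parts ($\alpha$) and ($\beta$) are contained in our ($\alpha$) and ($\gamma$).

Its part (h) asserts an optimal policy, with the word "continuous" in parentheses. We obtain existence always, and continuity when $\Sigma$ is finite or Condition 2.2 holds. Regularity and eventual discounting alone do not give continuity.

**Example 2.2** (No continuous optimal policy). Let $\mathsf X=[-1,1]$, $\Gamma\equiv\{-1,1\}$ and $B(x,a,v)=ax+v(x)/2$. This RDP is regular and satisfies Assumptions 2.2 and 2.3. Every optimal policy equals the sign of $x$ for $x\ne0$. $\square$

Its part (f), that HPI and OPI converge to $\sigma^*$ when $\Sigma$ is finite, is our ($\beta$). If the optimal policy is unique, both algorithms reach it in finitely many steps. With ties, HPI has $v_n=v^*$ for large $n$, so it becomes constant under any fixed tie-breaking rule. OPI may keep moving among optimal policies, whatever the rule.

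**Example 2.3** (OPI with tied optimal policies). Let $\mathsf X=\{0,1,2\}$, $\Gamma(0)=\{1,2\}$, $\Gamma(1)=\{2,q\}$ and $\Gamma(2)=\{1\}$. Put $B(x,a,v)=v(a)/2$ for $a\in\{1,2\}$, and $B(1,q,v)=-1$. Take $m=1$ and $\sigma_0(1)=q$. Then $v_0(1)=-1$ and $v_0(2)=-1/2$. The action $q$ is never chosen again, so each step multiplies $v_n(2)-v_n(1)$ by $-1/2$. The unique greedy action at state $0$ therefore alternates forever. $\square$

## 3. MARKOV DECISION PROCESS WITH A COMMON WEIGHT

The same argument gives the optimality statements of Theorem 3.1 in Yeh (2024). A *Markov decision process* (MDP) is an RDP with

$$B(x,a,v)=r(x,a)+\int v(x')\,k(x,a,dx'),\qquad k(x,a,dx')=\beta(x,a,x')P(x,a,dx'),$$

where $P$ is a stochastic kernel and $\beta$ is bounded, positive and Borel. We call the MDP *regular* if Condition 2.1(a) holds and both $r$ and $(x,a)\mapsto\int h(x')k(x,a,dx')$ are bounded and continuous for every $h\in cb\mathsf X$.

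**Assumption 3.1.** At least one of the following holds:

- (i) Assumption 2.1;
- (ii) $\rho(\hat L)<1$, or $\|\hat L^N\mathbb 1\|<1$ for some $N\in\mathbb N$;
- (iii) some positive linear operator $L$ on $mb\mathsf X$ has $\rho(L)<1$ and $L_\sigma h\le Lh$ for all $\sigma\in\Sigma$ and $h\ge0$.

**Theorem 3.1.** *Consider a regular MDP.*

- (a) *Under Assumption 3.1, Theorem 2.1 applies. Each $T_\sigma$ is also a contraction of modulus $1-1/\|w_\sigma\|$ for $\|\cdot\|_{w_\sigma}$.*
- (b) *If $\inf r>0$ and $T$ has a nonnegative fixed point in $cb\mathsf X$, then $\rho(\hat L)<1$.*

Part (b) is narrower than the converse in Yeh's Theorem 3.1, which asks only for a positive state-dependent reward and a fixed point in $cb\mathsf X$. Both added hypotheses are needed. With one state, $r=1$ and $\beta=2$, the fixed point is $-1$ and $\rho(\hat L)=2$. With absorbing states $x=1,2,\dots$, $r(x)=1/(x+1)$ and $\beta(x)=x/(x+1)$, the fixed point is $\mathbb 1$ and $\rho(\hat L)=1$.

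## APPENDIX A. APPENDIX

We rely on two textbook results.

**Theorem A.1** (Banach). *A contraction of a nonempty complete metric space has exactly one fixed point, and all its orbits converge to that point.*

**Theorem A.2** (Maximum theorem with selection). *Let $\Gamma$ satisfy Condition 2.1(a) and let $f:\mathsf G\to\mathbb R$ be continuous. Then $x\mapsto\max_{a\in\Gamma(x)}f(x,a)$ is continuous. The correspondence of maximizers is upper hemicontinuous, has nonempty compact values, and admits a Borel selection.*

Theorem A.2 combines the theorems of Berge and of Kuratowski and Ryll-Nardzewski (Aliprantis and Border, 2006, Theorems 17.31 and 18.13). In particular, $\Sigma$ is nonempty.

### A.1. Proofs in Section 2.

*Proof of Lemma 2.1.* Part (a) follows by composing $B(\cdot,\cdot,v)$ with $x\mapsto(x,\sigma(x))$. Part (b) is Theorem A.2 with $f=B(\cdot,\cdot,v)$.

For (c), upper hemicontinuity of the maximizers makes a greedy policy continuous at every state where the maximizer is unique. Under Condition 2.2 this covers all states. If $\Sigma$ is finite, only finitely many states have more than one feasible action. They form an open set, because $\Gamma$ is lower hemicontinuous. Hence they are isolated points, where every map is continuous. $\square$

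*Proof of Lemma 2.2.* The series defining $w$ converge uniformly, have nonnegative Borel terms, and begin with $\mathbb 1$. Thus $w\in mb\mathsf X$ and $w\ge\mathbb 1$. The second inequality in (4) restates $w\le\|w\|$, so only the first needs proof.

Under Assumption 2.2 or 2.3,

$$L_\sigma w=\sum_{n\ge0}L_\sigma\hat L^n\mathbb 1\le\sum_{n\ge0}\hat L^{n+1}\mathbb 1=w-\mathbb 1.$$

Under Assumption 2.1, list the policies, and let $\tau(x)$ be the action of the first one that maximizes $L_\sigma w(x)$. Then $\tau$ is a policy and $L_\tau w=\max_\sigma L_\sigma w$. Since $w_\sigma=\mathbb 1+L_\sigma w_\sigma$ and $w_\sigma\le w$,

$$w=\max_\sigma\,(\mathbb 1+L_\sigma w_\sigma)\le\mathbb 1+L_\tau w.$$

Iterating gives $w\le\sum_{j<n}L_\tau^j\mathbb 1+\|w\|L_\tau^n\mathbb 1$, and the right side tends to $w_\tau\le w$. So $w=w_\tau$, and $L_\sigma w\le L_\tau w=w-\mathbb 1$ for all $\sigma$. $\square$

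*Proof of Theorem 2.1.*

*Step 1: contraction.* By (2) and (4), for all $\sigma\in\Sigma$ and $u,v\in mb\mathsf X$,

$$|T_\sigma v-T_\sigma u|\le L_\sigma|v-u|\le\|v-u\|_w\,L_\sigma w\le\lambda\|v-u\|_w\,w. \tag{6}$$

The right side does not depend on $\sigma$, so it also bounds $|Tv-Tu|$. By (1), $T_\sigma^n$ has Lipschitz constant at most $\lambda^n\|w\|$ for $\|\cdot\|$, which is below one for large $n$. With Lemma 2.1, this proves (a) and (b).

Theorem A.1 now gives each $T_\sigma$ a unique fixed point $v_\sigma\in mb\mathsf X$ and gives $T$ a unique fixed point $\bar v\in cb\mathsf X$. By (1), all orbits converge uniformly. If $\sigma$ is continuous, so is $v_\sigma=\lim_nT_\sigma^n0$.

*Step 2: optimality.* Every policy satisfies $T_\sigma\bar v\le T\bar v=\bar v$. Monotonicity gives $T_\sigma^n\bar v\le\bar v$, and in the limit $v_\sigma\le\bar v$. Equality holds exactly when $T_\sigma\bar v=\bar v$, that is, when $\sigma$ is $\bar v$-greedy. Such a policy exists by Lemma 2.1(b). Hence $v^*=\bar v$, and (c)–(f) follow.

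*Step 3: values along policy iteration.* From now on, let $\Sigma$ be finite or let Condition 2.2 hold. Optimal policies are continuous by (e) and Lemma 2.1(c). By Lemma 2.1 and induction, the recursion (5) is well defined and all $\sigma_n$ and $v_n$ are continuous.

We claim that $v_n\le T_{\sigma_n}v_n$ for all $n$. For $n=0$ this is an equality. Suppose it holds for $n$, and write $\sigma=\sigma_{n+1}$. Then $v_n\le Tv_n=T_\sigma v_n$, so $T_\sigma^jv_n$ increases to $v_\sigma$ as $j\to\infty$. Therefore, whether $m$ is finite or infinite,

$$Tv_n\le v_{n+1}\le T_\sigma v_{n+1}\le v_\sigma\le v^*. \tag{7}$$

The second inequality is the claim for $n+1$. The chain also gives $0\le v^*-v_{n+1}\le Tv^*-Tv_n$, so (b) yields ($\alpha$).

*Step 4: policies.* The function $g(x,a):=v^*(x)-B(x,a,v^*)$ is continuous and nonnegative on $\mathsf G$. By (e), a policy is optimal exactly when $g$ vanishes on its graph. Step 3 gives $v_n\le T_{\sigma_n}v_n\le T_{\sigma_n}v^*$, so

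$$\varepsilon_n:=\sup_xg(x,\sigma_n(x))\le\|v^*-v_n\|\to0.$$

If $\Sigma$ is finite, $\varepsilon_n$ takes finitely many values and is therefore eventually zero. This is ($\beta$).

Under Condition 2.2, each $g(x,\cdot)$ has exactly one zero, so the optimal policy $\sigma^*$ is unique. Fix a compact $K\subset\mathsf X$ and $\delta>0$, and let $d$ be the metric on $\mathsf A$. The set

$$\{(x,a)\in\mathsf G:\ x\in K,\ d(a,\sigma^*(x))\ge\delta\}$$

is compact, because $\sigma^*$ is continuous and $\Gamma$ is upper hemicontinuous with compact values. On this set $g$ is positive, hence bounded away from zero. For large $n$ the set therefore contains no point $(x,\sigma_n(x))$. This is ($\gamma$). $\square$

### A.2. Proofs in Section 3.

*Proof of Theorem 3.1.* A regular MDP is a regular RDP satisfying (2) and the continuity requirement of Assumption 2.2. The operator $\hat L$ is monotone and positively homogeneous on $cb\mathsf X$.

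For (a), these properties give $\|\hat L^{n+N}\mathbb 1\|\le\|\hat L^N\mathbb 1\|\,\|\hat L^n\mathbb 1\|$, so case (ii) implies $\rho(\hat L)<1$. In case (iii), induction gives $\hat L^n\mathbb 1\le L^n\mathbb 1$, with the same conclusion. Thus Assumption 2.1 or 2.2 holds, and Theorem 2.1 applies. By (4), $L_\sigma^n\mathbb 1\le\lambda^nw$, so $w_\sigma\in mb\mathsf X$. Since $L_\sigma w_\sigma=w_\sigma-\mathbb 1$, inequality (6) holds with $w_\sigma$ and $1-1/\|w_\sigma\|$ in place of $w$ and $\lambda$.

For (b), let $v\ge0$ be the fixed point and put $u:=v/\inf r$. Then $u\ge\mathbb 1+\hat Lu\ge\mathbb 1$. Hence $\hat Lu\le\theta u$ with $\theta:=1-1/\|u\|<1$, and $\hat L^n\mathbb 1\le\hat L^nu\le\theta^nu$. It follows that $\rho(\hat L)\le\theta$. $\square$
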